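# Monte Carlo Integration From a Single Metropolis Run: Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

This article asks how long a stationary run of a random-scan componentwise Metropolis-Hastings sampler must be before it determines the normalizing constant of an otherwise unknown target. Let there be $d$ coordinates, each with at most polynomially many values. Suppose that the sampler relaxes in a bounded number of sweeps whichever coordinates are held fixed, and that the nonzero conditional probabilities of each coordinate are within a bounded factor of uniform. We construct an estimator that attains any fixed relative accuracy from $\exp\{O(\log^{10}d)\}$ steps. It puts signed weights on the scan order to imitate reduced runs that were never performed. Conversely, take $d$ values per coordinate and uniform proposals, and let the two bounds be a large constant. Then every estimator needs more than $\exp(\log^{8/7}d)$ steps in the worst case, even if it sees all rejected proposals. On this class the worst-case cost is polynomial with reduced runs, quasi-polynomial with one run, and at least $\exp(d^{1/9})$ with independent draws.

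**Key Words:** Marginal likelihood; Minimax lower bound; Normalizing constant; Random scan; Reduced run; Signed weights.

## 1. INTRODUCTION

A sampler needs its target only up to a constant, yet that constant is often what one wants to know. For $q\ge0$ on a space $\mathcal X$ with baseline measure $\mu_0$, write

$$p(x)=q(x)/Z,\qquad Z=\int q\,d\mu_0 .$$

Unless stated otherwise, $\mathcal X=\{1,\dots,N\}^d$ with $N\ge2$, and $\mu_0$ is counting measure. We write $x^i$ for coordinate $i$ and $x^{-S}$ for the coordinates outside a set $S$.

The sampler starts from $x_0\sim p$. At step $t\ge1$,

- *choose a coordinate $i_t$ uniformly, and propose a state $y_t$ that agrees with $x_{t-1}$ elsewhere;*
- *set $x_t=y_t$ or $x_t=x_{t-1}$ by the Metropolis-Hastings rule.*

Proposals are *uniform* if the new value is uniform on $\{1,\dots,N\}$. The *record* of length $n$ consists of $x_0$, $q(x_0)$, and $(i_t,y_t,q(y_t),x_t)$ for $t\le n$. Our estimators have no other access to $q$.

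Building on Kong et al. (2003), Tan (2006) estimated $Z$ from a Metropolis-Hastings record by regarding the sampler as a random design and weighting all proposals. Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) studied related estimators. The latter set theirs against a "folk theorem" that $Z$ is hard to obtain from the original chain alone. These methods depend on overlap between distributions, as do reciprocal importance sampling (Gelfand and Dey 1994) and bridge sampling (see Micaletto 2026). The overlap is typically exponentially small in $d$.

The standard remedy is further simulation. Chib (1995) and Chib and Jeliazkov (2001) estimate the factors in

$$Z=q(x)\Big/\prod_{i=1}^d p(x^i\mid x^1,\dots,x^{i-1})$$

by *reduced runs*, in which some coordinates are held fixed; see also Jerrum, Valiant, and Vazirani (1986). Let $P_i$ be the transition operator on $L^2(p)$ that updates coordinate $i$, and let $\Pi_Sf=E_p(f\mid x^{-S})$. Suppose that for some $\tau\ge1$,

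$$\|f-\Pi_Sf\|^2\le\tau\sum_{i\in S}\langle f,(I-P_i)f\rangle\quad\text{for all }S\text{ and }f, \tag{1.1}$$

$$\tau^{-1}\le N\,p(x^i\mid x^{-S})\le\tau\quad\text{whenever }i\in S\text{ and }p(x)>0. \tag{1.2}$$

Then each reduced run has relaxation time at most $\tau$ sweeps, and each factor is at least $1/(\tau N)$. Reduced runs therefore give relative error $\epsilon$ at a cost polynomial in $d$, $N$, $\tau$, and $1/\epsilon$. Conditions of this kind hold for many spin systems (Chen, Liu, and Vigoda 2021). They require neither convexity nor sparsity, and they allow $q$ to vanish.

We ask whether the reduced runs can be dispensed with under (1.1) and (1.2). Section 2 shows that they can, at quasi-polynomial cost when $\tau$ is bounded. Section 3 shows that polynomial cost is impossible, already for $N=d$, uniform proposals, and a constant $\tau$.

The closest earlier results concern other data or other questions. Eldan (2011) proved that polynomially many independent points do not determine the volume of a convex body. Ben-Hamou, Oliveira, and Peres (2018) estimated the size of a general graph from random walks, at a cost that is a power of that size. Gaitonde, Moitra, and Mossel (2025) showed that observing the dynamics makes sparse Markov random fields computationally easier to learn. We have found no published bounds like those below for the class (1.1)–(1.2).

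All proofs are in the Appendix. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## 2. ESTIMATION FROM ONE RUN

We first reweight the run so that it imitates a reduced run. We then use the imitation to estimate $Z$.

### 2.1 REWEIGHTING THE SCAN ORDER

In this subsection the state space is arbitrary, and $P_1,\dots,P_d$ are any Markov kernels reversible with respect to $p$. Fix $\rho\in(0,1]$ and a positive integer $T\ge\log d$.

The process to be imitated is a *random reduced run*. Draw $S$ by including each index independently with probability $\rho$. Then start from $z_0^*\sim p$, and generate $z_1^*,z_2^*,\dots$ with the kernel

$$R_S=I-\frac1{2d}\sum_{j\in S}(I-P_j).$$

To give the observed run the same average speed, spread it over $Td$ slots. Independently, each slot is idle with probability $1-\rho/2$ and otherwise takes the next step of the run. Let $z_s$ be the state after slot $s$, with $z_0=x_0$. Let $\omega_s$ be the index updated in slot $s$, or $0$ if the slot is idle.

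The two processes differ only in the law of the design $\omega$. Its exact likelihood ratio has variance exponential in $d$ for fixed $\rho<1$, so we use a different weight.

Take orthonormal vectors $e_U$ indexed by the subsets of $\{1,\dots,d\}$. Let $\Xi_j$ act on each pair $(e_U,e_{U\cup\{j\}})$, $j\notin U$, as the projection

$$\begin{pmatrix}\rho&\sqrt{\rho(1-\rho)}\\ \sqrt{\rho(1-\rho)}&1-\rho\end{pmatrix}.$$

Put $K=169T^2$ and $J=9KT$. Let $M_j$ be the principal submatrix of $\Xi_j-\rho I$ on the sets with $|U|\le K$. Define

$$V_j=\frac{M_j}{\rho}\quad(1\le j\le d),\qquad V_0=-\frac{1}{d(2-\rho)}\sum_{j=1}^dM_j,$$

$$W=1+\sum_{k=1}^J\ \sum_{1\le s_1<\dots<s_k\le Td}e_\emptyset^\top V_{\omega_{s_1}}\cdots V_{\omega_{s_k}}e_\emptyset. \tag{2.1}$$

The weight $W$ may be negative. It depends on the scan order and not on the target.

**Theorem 1.** *We have $|W|\le(1+Td/\rho)^J$. If $D\le T$, $0=t_0<\dots<t_D=Td$, and $|f_0|,\dots,|f_D|\le1$, then*

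$$\Big|E\Big\{W\prod_{s=0}^Df_s(z_{t_s})\Big\}-E\prod_{s=0}^Df_s(z^*_{t_s})\Big|\le e^{-T}.$$

No mixing is assumed here. Extrapolation by signed weights goes back to Good and Toulmin (1956), and truncated Taylor series are central to the method of Barvinok (2016). In our setting, reversibility makes the truncation accurate at an order that depends on $T$ alone.

### 2.2 THE NORMALIZING CONSTANT

Write $H$ for entropy, so that $\log Z=E_p(\log q)+H(p)$. Give the coordinates independent uniform ranks and apply the chain rule in that order. This yields the area formula (cf. Ashikhmin, Kramer, and ten Brink 2004)

$$H(p)=d\int_0^1h(\rho)\,d\rho,\qquad h(\rho)=\frac1d\sum_{i=1}^dE_S\{H(x^i\mid x^{-S})\mid i\in S\}. \tag{2.2}$$

We replace the logarithm in each conditional entropy by a polynomial, a familiar device in entropy estimation (Wu and Yang 2016). For $\epsilon\in(0,1]$ and a large absolute constant $C_1$, put

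$$\Lambda=\log\frac{2dN\tau}{\epsilon},\qquad D=\lceil4\tau^2\Lambda\rceil,\qquad k=\lceil C_1\tau D\Lambda\rceil,\qquad T=Dk,$$

$$\Phi(a_0,\dots,a_D)=\log\frac N\tau+\sum_{l=1}^D\frac1l\prod_{s=1}^l\Big(1-\frac N\tau1_{a_s=a_0}\Big).$$

Let $\Phi_*$ be the value of $\Phi$ when all its arguments agree, and let $g=\lceil8d\epsilon^{-1}\log N\rceil$.

For each $t=0,\dots,n-Td$, apply Section 2.1 to the run from $x_t$ onward, with fresh randomization. Draw $\rho$ uniformly from $\{1/g,2/g,\dots,1\}$ and $i$ uniformly from $\{1,\dots,d\}$, and set

$$Y_t=\log q(x_t)+d\,\Phi_*+\frac d\rho\,W\big\{\Phi(z^i_0,z^i_{kd},\dots,z^i_{Dkd})-\Phi_*\big\}. \tag{2.3}$$

Define $\log\hat Z$ as the average of the $Y_t$.

**Theorem 2.** *Assume (1.1) and (1.2), with any componentwise proposals. If $n\ge\exp(C\tau^{15}\Lambda^{10})$, then $E(\log\hat Z-\log Z)^2\le\epsilon^2$.*

The matrices in (2.1) have at most $(d+1)^K$ rows, so the computing time obeys a bound of the same form. The method also applies to continuous coordinates.

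**Corollary 1.** *Let $\mathcal X=[0,1]^d$ with Lebesgue measure. Assume (1.1), that all full conditional densities lie in $[1/\tau,\tau]$, and that $\log q$ is $L$-Lipschitz in each coordinate. Divide $[0,1]$ into $N=\lceil8d(L+1)/\epsilon\rceil$ equal cells, use cell indices as the arguments of $\Phi$, and subtract $d\log N$ from (2.3). Then the conclusion of Theorem 2 holds.*

## 3. LOWER BOUNDS

Throughout this section $N=d$ and proposals are uniform.

**Theorem 3.** *There are absolute constants $\tau_0$ and $c>0$ such that the following holds for all large $d$. In each case below, every estimator, randomized or not, has*

$$\mathrm{pr}\big(|\log\hat Z-\log Z|>\sqrt d\,\big)\ge0.49$$

*for some $\{0,1\}$-valued $q$ that satisfies (1.1) and (1.2).*

*(a) $\tau=\tau_0$, and the data are a record of length $n\le\exp(\log^{8/7}d)$.*

*(b) $\tau_0\le\tau\le d^{1/50}$, and the data are a record of length $n\le d^{\,c\tau^{1/6}}$.*

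*(c) $\tau=\tau_0$, and the data are $n\le\exp(d^{1/9})$ independent draws from $p$ with their values of $q$.*

By (a), a power of $\log d$ greater than one is unavoidable in the exponent of Theorem 2. By (b), so is a positive power of $\tau$. These bounds hold regardless of computing time.

### 3.1 RANDOM TARGETS

Let $m=\lfloor d^{1/9}\rfloor$. Form $B=\lfloor d/(2m)\rfloor$ blocks of $2m$ coordinates, and leave the remaining coordinates unconstrained. Split each block into two halves. A configuration of the block is then an edge of the complete bipartite graph whose two sides are copies of $\{1,\dots,N\}^m$. A proposal changes at most one endpoint.

A *model* consists of a finite abelian group $G$, an even function $w\ge0$ on $G$ with average one, and numbers $\alpha,\beta\in(0,1]$ with $\alpha w\le\beta$. It generates a random set $A$ of allowed edges:

- *independently, make each vertex $v$ live with probability $\beta$ and give it a uniform label $g_v\in G$;*
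- *independently, put each edge between live vertices $v,v'$ in $A$ with probability $(\alpha/\beta)w(g_v-g_{v'})$.*

Each block receives its own independent copy of $A$. Let $q$ be the indicator that all blocks are allowed. Then $E(Z)=N^d(\alpha\beta)^B$.

For a graph $F$, let $|F|$ be its number of edges. Its cycle space is the binary vector space of edge sets with all degrees even; denote the dimension by $c(F)$. Put $\psi(F,w)=E\prod_{vv'\in F}w(g_v-g_{v'})$. A connected subgraph $F$ of the bipartite graph has $|F|+1-c(F)$ vertices, so

$$\frac{\mathrm{pr}(F\subset A)}{\alpha\beta}=\alpha^{|F|-1}\,\beta^{-c(F)}\,\psi(F,w). \tag{3.1}$$

Label differences in distinct 2-connected components and bridges are independent. Hence $\beta^{-c(F)}\psi(F,w)$ is a product over the 2-connected components of $F$, and bridges contribute one.

Call two models *$\ell$-matched* if they have the same $\alpha$, and the same $\beta^{-c(F)}\psi(F,w)$ whenever $|F|\le\ell$. We seek matched models with different $\beta$.

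### 3.2 TWO MATCHED PAIRS

For illustration, take $M=\ell+1$ and $\alpha=1/M$. Let

$$(G,\beta)=(\mathbb Z_M,1/2)\ \text{ or }\ (\mathbb Z_{2M},1),\qquad w=\tfrac13|G|\,1_{\{-1,0,1\}}.$$

A cycle of length at most $\ell$ cannot wind around either group. Thus $\psi(F,w)/|G|^{c(F)}$ is the same for both when $|F|\le\ell$, and the models are $\ell$-matched. We call them the *cyclic pair*. The underlying idea, that a local observer cannot tell a graph from a cover of it, is classical (Angluin 1980).

The cyclic pair mixes more slowly as $\ell$ grows. The next lemma removes this defect. It is in the spirit of the independence of subgraph densities proved by Erdős, Lovász, and Spencer (1979).

**Lemma 1.** *For each $\ell\ge3$ there are a number $\delta$ with $\exp(-C\ell^3\log\ell)\le\delta\le1/2$, and functions $w_0,w_1$ on finite powers of $\mathbb Z_2$ with average one and values in $[1/2,3/2]$, such that*

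$$\psi(F,w_1)=e^{\delta c(F)}\psi(F,w_0)\quad\text{whenever }|F|\le\ell .$$

With $\alpha=1/4$, the models $(w_0,\beta=e^{-\delta})$ and $(w_1,\beta=1)$ are therefore $\ell$-matched. We call them the *flat pair*.

### 3.3 FAST MIXING AND SHORT CYCLES

From now on $R\ge40$ is an integer, $\ell=4R^2$, and $\ell+1\le m^{1/16}$. Terms $o(1)$ are uniform in $R$ as $d\to\infty$. A *line* is a set of $N$ points obtained by varying one coordinate.

**Lemma 2.** *For each of the four models, the following holds with probability $1-o(1)$. Every line through an allowed state has at least $0.9\alpha N$ allowed states. Conditions (1.1) and (1.2) hold with $\tau=C$ for the flat pair and with $\tau=C\ell^3$ for the cyclic pair.*

The *record graph* of a block consists of its initial edge and all edges proposed in it.

**Lemma 3.** *Let $q$ have the block form above and the line property of Lemma 2, and let $n\le m^{R/4}$. With probability $1-o(1)$, no record graph has a 2-connected subgraph with more than $\ell$ edges.*

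Thus the run sees only graphs on which matched models agree. A reduced run is not limited in this way, because it can keep revisiting the same vertices.

## 4. SUMMARY

First, one stationary random-scan run can be reweighted to imitate random reduced runs, for any reversible updates. Under (1.1) and (1.2), this gives an estimator of $Z$ whose cost is quasi-polynomial when $\tau$ is bounded or polylogarithmic.

Second, for $N=d$, uniform proposals, a large constant $\tau$, and fixed accuracy, the logarithm of the worst-case run length lies between $\log^{8/7}d$ and $O(\log^{10}d)$. On this class, one run is far more informative than independent draws, but it cannot replace reduced runs at polynomial cost.

The estimator is not practical, and the two exponents do not match. The lower bound uses targets with zeros and a growing number of values per coordinate. We do not know whether it extends to binary coordinates or to positive targets. Our results concern growth in $d$, and they do not address the question of Tan (2006) on rates faster than $n^{-1/2}$ for a fixed target.

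## APPENDIX

**Proof of Theorem 1:** Since $\|M_j\|\le1$, every $V_j$ has norm at most $1/\rho$. This gives the bound on $W$.

For a bounded operator $\mathcal B$ on a complex Hilbert space, let $\nu(\mathcal B)=\sup_{\|F\|=1}|\langle F,\mathcal BF\rangle|$. Berger's inequality $\nu(\mathcal B^k)\le\nu(\mathcal B)^k$ (Pearcy 1966), with $\|\mathcal B\|\le2\nu(\mathcal B)$, gives

$$\|\mathcal B^k\|\le2\nu(\mathcal B)^k. \tag{A.1}$$

*Operator form.* Consider vectors $F=\sum_UF_U\otimes e_U$ with complex $F_U\in L^2(p)$. Put $L_j=(I-P_j)/2$, so that $0\le L_j\le I$. The operators

$$\mathcal L=\sum_jL_j\otimes\Xi_j,\qquad\mathcal L_0=\rho\sum_jL_j\otimes I$$

both lie between $0$ and $dI$. Let $Q$ project onto the components with $|U|\le K$, and let $\Omega=1\otimes e_\emptyset$. Multiplication by $f_s$ is a contraction that commutes with all operators on the second factor. Write

$$[\mathcal B]=\langle\Omega,\ f_0\mathcal B^{t_1}f_1\mathcal B^{t_2-t_1}\cdots\mathcal B^{t_D-t_{D-1}}f_D\,\Omega\rangle .$$

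The $\Xi_j$ are commuting projections. Their joint spectral measure at $e_\emptyset$ is that of independent Bernoulli($\rho$) variables. Hence the second expectation in the theorem is $[\mathcal R]$, where $\mathcal R=I-\mathcal L/d$.

Next define

$$\mathcal B_\theta=Q\big\{I-d^{-1}\mathcal L_0-\theta d^{-1}(\mathcal L-\mathcal L_0)\big\}Q .$$

For $F=QF$, the definitions of the $V_j$ give $E\{(I+\theta V_{\omega_s})F(z_s)\mid z_{s-1}\}=(\mathcal B_\theta F)(z_{s-1})$. By the Markov property, the first expectation in the theorem is the sum of the coefficients of $1,\theta,\dots,\theta^J$ in the polynomial $[\mathcal B_\theta]$. Also $\mathcal B_1=Q\mathcal RQ$.

Define arrays indexed by the pairs $(j,U)$ with $j\notin U$:

$$(aF)_{j,U}=\sqrt\rho\,L_j^{1/2}F_U,\qquad(bF)_{j,U}=\sqrt{1-\rho}\,L_j^{1/2}F_{U\cup\{j\}} .$$

Then $\langle F,\mathcal LF'\rangle=\langle aF+bF,\,aF'+bF'\rangle$.

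*Truncation at $K$.* We use an exponential weight, as in Combes and Thomas (1973). Let $\mathcal E$ multiply $F_U$ by $\exp(|U|^{1/2})$. Then

$$\langle F,\mathcal E\mathcal L\mathcal E^{-1}F\rangle=\langle aF+b^+F,\,aF+b^-F\rangle .$$

Here $b^\pm$ is $b$ with entry $(j,U)$ multiplied by $\exp\{\pm(\sqrt{|U|+1}-\sqrt{|U|})\}$. These multipliers are within $2/\sqrt{|U|+1}$ of one. Each $F_V$ occurs in $|V|$ entries, so $\|(b^\pm-b)F\|\le2$ for unit $F$. With $\lambda=\langle F,\mathcal LF\rangle\in[0,d]$, we obtain

$$|\langle F,\mathcal E\mathcal R\mathcal E^{-1}F\rangle|\le1-\lambda/d+(4\sqrt\lambda+4)/d\le1+8/d .$$

Evaluate the product in $[\mathcal R]$ from the right. By (A.1), each intermediate vector $v$ has $\|\mathcal Ev\|\le2^De^{8T}$, and so $\|(I-Q)v\|\le2^De^{8T-\sqrt K}$. All factors are contractions, so telescoping gives

$$\big|[\mathcal R]-[\mathcal B_1]\big|\le Td\,2^De^{8T-13T}\le e^{-2T}.$$

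*Truncation at $J$.* Let $F=QF$ be a unit vector and $\lambda_0=\langle F,\mathcal L_0F\rangle$. Both $\|bF\|^2$ and

$$\lambda_0-\|aF\|^2=\rho\sum_U\sum_{j\in U}\langle F_U,L_jF_U\rangle$$

lie in $[0,K]$. Hence $|\langle F,(\mathcal L-\mathcal L_0)F\rangle|\le2\sqrt{K\lambda_0}+K$. For $|\theta|=2$,

$$|\langle F,\mathcal B_\theta F\rangle|\le1-\lambda_0/d+(4\sqrt{K\lambda_0}+2K)/d\le1+6K/d .$$

By (A.1), $|[\mathcal B_\theta]|\le2^De^{6KT}$ on this circle. By Cauchy's estimate, the coefficients of order above $J$ have total modulus at most $2^{D-J}e^{6KT}\le e^{-2T}$. The two errors sum to at most $e^{-T}$. $\square$

**Proof of Theorem 2 and Corollary 1:** There are three sources of bias.

First, $h$ is nondecreasing with values in $[0,\log N]$. Replacing the integral in (2.2) by the average over the grid therefore costs at most $d(\log N)/g\le\epsilon/8$.

Second, let $a_0,\dots,a_D$ be conditionally independent copies of $x^i$ given $x^{-S}$. If $i\notin S$, then $\Phi=\Phi_*$. If $i\in S$, put $u=Np(a_0\mid x^{-S})/\tau$, which lies in $[\tau^{-2},1]$ by (1.2). Then

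$$E(\Phi\mid a_0,x^{-S})=\log(N/\tau)+\sum_{l=1}^D(1-u)^l/l .$$

This is within $\tau^2e^{-D/\tau^2}\le\epsilon/(8d)$ of $-\log p(a_0\mid x^{-S})$. Averaging over $S$ and $i$ shows that $\Phi_*+\rho^{-1}E(\Phi-\Phi_*)$ is within $\epsilon/(8d)$ of $h(\rho)$.

Third, (1.1) gives $\|R_S^{kd}-\Pi_S\|\le e^{-k/(2\tau)}$. Consider the indicator that $(a_0,\dots,a_D)$ takes a specified value, which is a product of $D+1$ indicators. Passing from independent copies to the reduced run, and then by Theorem 1 to the weighted run, changes its expectation by at most $De^{-k/(2\tau)}+e^{-T}$. The function $\Phi-\Phi_*$ is a combination of such indicators whose coefficients have total modulus at most

$$2N^{D+1}(\Lambda+DN^D)\le e^{CD\Lambda}.$$

After multiplication by $d/\rho\le dg$, the error is at most $\epsilon/8$ if $C_1$ is large. Thus $|E(Y_t)-\log Z|\le3\epsilon/8$.

For the variance, note that $T\le C\tau^5\Lambda^3$ and $J=1521T^3$. By (1.2) and the chain rule, $|\log p(x)|\le d\log(N\tau)$ on the support. Theorem 1 then gives $\mathrm{var}(Y_0)\le\exp(C\tau^{15}\Lambda^{10})$.

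The sequence $(Y_t)$ is stationary. Let $P=d^{-1}\sum_iP_i$, and let $\varphi_0$ and $\varphi_1$ be the conditional means of $Y_0-E(Y_0)$ given $x_0$ and given $x_{Td}$, respectively. Then $\mathrm{cov}(Y_0,Y_{Td+s})=\langle\varphi_1,P^s\varphi_0\rangle$ for $s\ge0$. On centered functions, (1.1) places the spectrum of $P$ in $[-1,1-1/(\tau d)]$. Every partial sum of $\sum_{s\ge0}P^s$ thus has norm at most $2\tau d$ there. It follows that

$$\mathrm{var}(\log\hat Z)\le\frac{2Td+4\tau d}{n-Td+1}\,\mathrm{var}(Y_0)\le\frac{\epsilon^2}{2},$$

provided the constant in the theorem is large enough. This proves the theorem.

In the corollary, each density $p(\cdot\mid x^{-S})$ of a free coordinate is a mixture of full conditionals. It therefore lies in $[1/\tau,\tau]$ and has an $L$-Lipschitz logarithm. So the cell probabilities satisfy (1.2), and $|\log p|\le d\log\tau$. The conditional entropy of the cell index, less $\log N$, is within $L/N$ of the conditional differential entropy. The same proof applies, with an additional bias of at most $\epsilon/8$. $\square$

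**Proof of Lemma 1:** Let $u$ be a function with average zero on a power of $\mathbb Z_2$. For an edge $f=vv'$ put $g_f=g_v+g_{v'}$. Let $\kappa(H,u)$ be the joint cumulant of the variables $u(g_f)$, $f\in H$. It is homogeneous of degree $|H|$ in $u$, and it is additive when functions on separate factors of a product group are added. It depends on $H$ only through the cycle space, which determines the law of $(g_f)$.

Let $\kappa^\delta(H,u)$ result from applying the moment-to-cumulant formula to the numbers $e^{\delta c(F)}\psi(F,1+u)$, $F\subset H$. For $|H|\ge2$ we have $\kappa^0=\kappa$. By the factorization in Section 3.1, these cumulants vanish unless $H$ is 2-connected.

Identify two graphs if an edge bijection matches their cycle spaces. Let $\mathcal H$ contain one representative of each 2-connected graph with at most $\ell$ edges, so that $|\mathcal H|\le\ell^{C\ell}$. It suffices to find $u_0,u_1$, bounded by $1/2$, such that$$\kappa(H,u_1)=\kappa^\delta(H,u_0)\quad\text{for all }H\in\mathcal H. \tag{A.2}$$

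*A triangular system.* For $H_0\in\mathcal H$, use its cycle space as the group, with the nontrivial characters $\chi_e(z)=(-1)^{z_e}$, $e\in H_0$. For signs $s=(s_e)$, put

$$u_s=\sum_es_e\chi_e,\qquad\Delta(H,H_0)=\sum_s\Big(\prod_es_e\Big)\kappa(H,u_s).$$

By multilinearity, $\Delta(H,H_0)=0$ if $|H|<|H_0|$. If $|H|=|H_0|$, it is $2^{|H|}$ times the sum, over edge bijections $\phi:H\to H_0$, of the joint cumulants of the variables $\chi_{\phi(f)}(g_f)$.

For $F\subset H$, the moment $E\prod_{f\in F}\chi_{\phi(f)}(g_f)$ is zero or one. Averaging over each vertex label shows that it is one exactly when $F\cap\phi^{-1}(z)$ has all degrees even for every $z$ in the cycle space of $H_0$. A nonzero cumulant requires a partition of $H$ into such sets $F$. Then $\phi^{-1}$ maps the cycle space of $H_0$ into that of $H$, so either $c(H)>c(H_0)$ or $H=H_0$.

In the latter case $\phi$ preserves the cycle space, and no proper nonempty $F$ qualifies. Indeed, 2-connectedness supplies a cycle that meets both $F$ and its complement, and a proper nonempty part of a cycle has a vertex of odd degree. The cumulant is then one. Since the identity is such a $\phi$, we have $\Delta(H_0,H_0)\ge1$.

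Let $\Delta_0$ retain the entries of $\Delta$ with $|H|=|H_0|$. Choose $\Gamma=\ell^{C\ell}$ large enough to exceed $\ell2^\ell|\mathcal H|$ and all absolute row sums of $\Delta$. Require also that $|\kappa^\delta-\kappa|\le\Gamma\delta$ on $\mathcal H$ whenever $|u|\le1/2$ and $\delta\le1/\ell$. The moment-to-cumulant formula permits this choice. The off-diagonal entries of $\Delta_0$ strictly increase $c$, which takes at most $\ell$ values. A finite Neumann series gives $\|\Delta_0^{-1}\|_\infty\le\ell\,\Gamma^\ell$.

*A fixed point.* Set $r=(2\ell\,\Gamma^{\ell+1})^{-\ell}$ and $\delta=r^{1+1/\ell}$. Given $y\in[-r,r]^{\mathcal H}$, let $u_1$ be the sum, on separate group factors, of $|y_{H_0}|^{1/|H_0|}u_s$ over all $H_0$ and all $s$ with $\prod_es_e=\mathrm{sign}(y_{H_0})$. Define $u_0$ in the same way with the opposite sign. Both are bounded by $\Gamma r^{1/\ell}\le1/2$.

By homogeneity and additivity, $\kappa(\cdot,u_1)-\kappa(\cdot,u_0)$ differs from $\Delta_0y$ by at most $\Gamma r^{1+1/\ell}$ in each coordinate. Hence (A.2) reads $\Delta_0y=\zeta(y)$, where $\zeta$ is continuous and $\|\zeta\|_\infty\le2\Gamma r^{1+1/\ell}$. The map $\Delta_0^{-1}\zeta$ sends the cube $[-r,r]^{\mathcal H}$ into itself, and Brouwer's theorem gives a solution. Finally, $\log(1/\delta)\le C\ell^3\log\ell$. $\square$

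**Proof of Lemma 2:** Consider the following counts on lines of vertices.

1. The live vertices on a line and, in the cyclic pair, the live vertices with a given label.
2. The neighbors on a line of a given live vertex of the opposite side.
3. The common neighbors on a line of two such vertices.
4. The positions at which two distinct parallel lines are both live.
5. The positions at which two such lines are both adjacent to a given live vertex.

Given the labels of the specified vertices, each count is binomial with mean zero or at least $N/m$. There are at most $N^{4m}$ counts over all blocks. Put $\eta=m^{-3}$. By Chernoff's bound, all counts are within factors $1\pm\eta$ of their means, except with probability at most $2N^{4m}e^{-m^2/3}=o(1)$. Assume this event. Count 2 gives the line property.

Fix some coordinates of one block at feasible values, leaving $r$ free. Summing over any one free coordinate replaces the indicator of $A$ by

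$$(1\pm\eta)\,\alpha N\cdot1\{\text{the vertex on the opposite side is live}\}. \tag{A.3}$$

So each one-coordinate marginal is, up to factors $1+O(\eta)$, uniform on at least $(1-\eta)\alpha N$ values. This gives (1.2) for $\tau\ge2/\alpha$.

Let $\varepsilon_r$ be the largest maximal correlation between two free coordinates, over all such conditionings. For a given pair, the squared maximal correlation is the second eigenvalue of the two-step chain that passes from one coordinate to the other and back. There are three cases.

*Same side.* By (A.3), the joint law is, up to factors $1+O(\eta)$, uniform on all pairs, or on the live vertices, or (if $r=2$) on the neighbors of the fixed opposite vertex. By counts 1, 2, 4, and 5, the two-step chain dominates $1-O(\eta)$ times the uniform law. The correlation is $O(\sqrt\eta)$.

*Opposite sides, $r\ge3$.* By (A.3), the joint law is within factors $1+O(\eta)$ of a product law. The correlation is again $O(\sqrt\eta)$.

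*Opposite sides, $r=2$.* By counts 2 and 3, the two-step probability between distinct live vertices $v,\tilde v$ is

$$\{1+O(\eta)\}\,(w*w)(g_v-g_{\tilde v})/(\beta N),$$

where convolution uses the uniform law on $G$. For the flat pair $w*w\ge1/2$, so by count 1 the spectral gap is at least $1/3$. For the cyclic pair, count 1 makes the Dirichlet form at least a constant times that of the chain which takes a lazy nearest-neighbor step on $G$ and then draws a uniform live vertex with the new label. That chain has gap at least $c/\ell^2$. Thus $1-\varepsilon_2$ is at least $c$ or $c/\ell^2$, respectively.

We conclude by the induction of Carlen, Carvalho, and Loss (2003). Let $C_r$ be the best constant in

$$\mathrm{var}(f)\le C_r\sum_iE\,\mathrm{var}(f\mid x^{-\{i\}})$$

over all conditionings with $r$ free coordinates, so that $C_1=1$. For centered $f$ and $f_i=E(f\mid x^i)$,

$$\sum_i\|f_i\|^2=\Big\langle f,\sum_if_i\Big\rangle\le\|f\|\Big[\{1+(r-1)\varepsilon_r\}\sum_i\|f_i\|^2\Big]^{1/2}.$$

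Therefore $\sum_iE\,\mathrm{var}(f\mid x^i)\ge(r-1)(1-\varepsilon_r)\,\mathrm{var}(f)$, which yields $C_r\le C_{r-1}/(1-\varepsilon_r)$. Since $r\le2m$ and $m\sqrt\eta\to0$, we obtain $C_r\le2/(1-\varepsilon_2)$.

This variance inequality tensorizes over the blocks and the unconstrained coordinates. By the line property,

$$\langle f,(I-P_i)f\rangle\ge0.9\,\alpha\,E\,\mathrm{var}(f\mid x^{-\{i\}}),$$

and (1.1) follows with the stated $\tau$. $\square$

**Proof of Lemma 3:** Fix a block and count only the steps that select it, extending the run to $n$ such steps. The selected coordinates are independent and uniform among $2m$. Say that a vertex is *present* at step $t$ if it is an endpoint of $x_{t-1}$ or $y_t$. Put $L=\lceil m^{1/8}\rceil$. We first show that, with probability $1-o(1)$, the following hold in every block.

(i) No vertex is present at two steps more than $L$ apart.

(ii) Any $4RL$ consecutive steps contain at most $R$ *repeats*, meaning steps that select a coordinate already selected in that window.

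For (i), fix a vertex present at step $t$. Let $h_s$ be its Hamming distance from the endpoint of $x_s$ on the same side. In one step, $h_s$ decreases with probability at most $1/N$. When $h_s\le m/2$, it increases with probability at least $(0.9\alpha-1/N)/4\ge\alpha/5$. Hence, for $s\ge t$,

$$E(e^{-h_{s+1}}\mid\text{past})\le(1-\alpha/10)\,e^{-h_s}+e^{1-m/2}.$$

Presence at step $s+1$ requires $h_s\le1$. Since $\alpha\ge m^{-1/16}$, this has probability at most $\exp(-cm^{1/16})$ when $s\ge t+L$. A union bound applies because $\log(n^2B)=o(m^{1/16})$.

For (ii), a given window fails with probability at most $\{(4RL)^2/m\}^R\le m^{-R/2}$. Moreover $nBm^{-R/2}=o(1)$, because $R\ge40$.

Now assume (i) and (ii), and build the record graph in time order. It is always connected. Call step $t$ *closing* if it adds a new edge between existing vertices. The proposed endpoint $v$ of that edge was then present at some step in $[t-L,t)$.

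Follow that side of the block from $v$ to the state after this earlier step, then through the later accepted moves, and back to $v$ by the proposal at $t$. This is a closed walk in $\{1,\dots,N\}^m$, with $k$ moves made at distinct steps in $[t-L,t]$. Each coordinate that it changes is changed at least twice. So $k\le2R$ by (ii), and step $t$ is a repeat within $[t-L,t]$.

Each of the first $k-1$ moves joins two vertices that already have a common neighbor in the record graph. The last vertex reached before step $t$ is joined to the other endpoint of the new edge by the current state. The new edge thus lies on a cycle $\mathcal C_t$ of length at most $2k\le4R$. Its other edges are older, and each of its vertices is present at some step in $[t-L,t]$.

The cycles $\mathcal C_t$ form a basis of the cycle space, since each contains its own closing edge and no later one. Link two of them if they share an edge. By (i), linked cycles have closing times at most $2L$ apart. A connected family of $R+1$ cycles would therefore produce $R+1$ repeats within $2RL+L+1$ steps, contrary to (ii). So each maximal connected family has at most $R$ cycles and at most $4R^2$ edges.

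Any cycle is a sum of basis cycles. The contributions of different families are edge-disjoint and have even degrees, so only one of them can be nonempty. Any two edges of a 2-connected graph lie on a common cycle. Hence each 2-connected subgraph lies within the edges of one family, and has at most $\ell$ edges. $\square$

**Proof of Theorem 3:** For (a) and (c), use the flat pair with $R=\lceil40\log^{1/7}d\rceil$. Then $m^{R/4}\ge\exp(\log^{8/7}d)$, and Lemma 1 gives $\delta=d^{-o(1)}$.

For (b), use the cyclic pair with $R=\lfloor c'\tau^{1/6}\rfloor$. Take $c'$ small enough for Lemma 2, and then $\tau_0$ large enough that $R\ge40$. The restriction $\tau\le d^{1/50}$ ensures $\ell+1\le m^{1/16}$.

In every case, the values of $\log E(Z)$ for the two models differ by at least $d^{8/9-o(1)}$. Vertex-disjoint edges belong to $A$ independently, so

$$\mathrm{var}\{Z/E(Z)\}\le\{1+2N^{-m}/(\alpha\beta)\}^B-1\le N^{2-m}.$$

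Call $q$ *good* if it satisfies the conclusions of Lemma 2 and $|Z/E(Z)-1|\le N^{-m/3}$. This event has probability $1-o(1)$.

For (a) and (b), reweight the law of $q$ by $Z/E(Z)$, which changes it by $o(1)$ in total variation. Under this prior, a feasible record has probability

$$(dN)^{-n}\,\mathrm{pr}(q\text{ agrees with the recorded values})\big/E(Z), \tag{A.4}$$

where $\mathrm{pr}$ refers to the original model. The agreement probability factors over blocks. In one block, let $F_1$ consist of the visited edges and $F_0$ of the rejected ones. The factor is

$$\sum_{F\subset F_0}(-1)^{|F|}\,\mathrm{pr}(F_1\cup F\subset A).$$

Each $F_1\cup F$ is connected, since $F_1$ is connected and every rejected edge meets it. By (3.1), the probability (A.4) is therefore the same for the two matched models on every record that satisfies the conclusion of Lemma 3. Such records have probability $1-o(1)$. So the two laws of the data are within $o(1)$ in total variation.

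For (c), condition on $q$ being good. By the counts in the proof of Lemma 2, which we include in goodness, a given vertex is an endpoint of a draw with probability $O(N^{-m})$. So with probability $1-o(1)$ no two draws share a vertex. A specified sample with no shared vertex has probability at most

$$\{1+o(1)\}\,E\Big\{\prod_{t=1}^nq(x_t)\Big\}\Big/\{E(Z)\}^n=\{1+o(1)\}\,N^{-dn},$$

because $nN^{-m/3}\to0$. Both laws of the data are thus within $o(1)$ of the uniform law.

In each case, an estimate within $\sqrt d$ of $\log Z$ identifies the model whenever $q$ is good. No test can identify it with probability above $1/2+o(1)$ under both priors. Hence some good $q$ has failure probability at least $1/2-o(1)$. $\square$
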